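# A Shorter Proof for Averaged Proximal Steps Using the Variance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the proximal map of an average of nonsmooth functions is expensive, one can average the individual proximal maps instead. Yu (2013) established convergence rates for the resulting proximal gradient algorithms by constructing, through convex duality, a function whose proximal map is this average. We prove the same theorem, with the same assumptions and constants, without constructing that function. Averaging the usual inequalities of the individual proximal steps leaves one variance term on each side. Once these terms are counted as part of the objective, the standard analysis goes through unchanged. The proof is self-contained, acceleration included, and uses no conjugates, Moreau envelopes or subgradients.

## 1 Introduction

There are two familiar ways to analyze an algorithm that computes something other than what it should. One can bound the error made in each step, which is elementary but lets the errors accumulate. Or one can find a nearby problem for which every step is exact, which avoids accumulation but requires constructing that problem.

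Yu [1] took the second route for proximal gradient algorithms that replace the proximal map of an average by the average of the proximal maps. The nearby problem is given by the proximal average [2]. Most of the work in [1] goes into showing that this function exists, has the right proximal map, and is uniformly close to the ordinary average. The rates are then quoted from Beck and Teboulle [3].

Our observation is that this work can be skipped if the analysis keeps the individual proximal points, which the algorithm discards after averaging them. We evaluate each nonsmooth term at its own point and add a multiple of the variance of the points. By the identity "mean square equals variance plus squared mean", this quantity obeys the usual proximal gradient inequality with *no error term*. The approximation error is paid once, at the last iterate.

Section 2 recalls the problem and the algorithms. Section 3 states the two inequalities we need, and Section 4 states the theorem. Section 5 compares the argument with earlier work. The three short appendices contain the proofs.

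## 2 Problem Formulation

The problem, as in [1], is

$$\min_{x\in\mathbb R^d} F(x),\qquad F(x)=\ell(x)+\sum_{k=1}^K\alpha_kf_k(x), \tag{1}$$

with weights $\alpha_k\ge0$ summing to one. The norm $\|\cdot\|$ is Euclidean, and the following holds throughout.

**Assumption 1.** *The function $\ell$ is convex with $L_0$-Lipschitz gradient. Each $f_k:\mathbb R^d\to\mathbb R$ is convex and $M_k$-Lipschitz.*

Put $\overline{M^2}=\sum_k\alpha_kM_k^2$. Fix a stepsize $\mu>0$ with $\mu L_0\le1$, and write

$$q(v)=\tfrac1{2\mu}\|v\|^2,\qquad \mathsf P^\mu_{f}(z)=\operatorname*{argmin}_v\; f(v)+q(v-z).$$

Both algorithms of [1] start from $y_1=x_0$ and compute, for $t=1,2,\dots$,

$$p_{t,k}=\mathsf P^\mu_{f_k}\big(y_t-\mu\nabla\ell(y_t)\big),\qquad x_t=\sum_k\alpha_kp_{t,k}. \tag{2}$$

They differ in the choice of $y_{t+1}$.

**Algorithm 1 (PA-APG).** With $\eta_1=1$, set

$$\eta_{t+1}=\frac{1+\sqrt{1+4\eta_t^2}}2,\qquad y_{t+1}=x_t+\frac{\eta_t-1}{\eta_{t+1}}(x_t-x_{t-1}).$$

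**Algorithm 2 (PA-PG).** Set $y_{t+1}=x_t$.

## 3 Technical Tools

For a tuple $\mathbf u=(u_1,\dots,u_K)$ of points in $\mathbb R^d$, define its mean and scaled variance by

$$\bar u=\sum_k\alpha_ku_k,\qquad V(\mathbf u)=\sum_k\alpha_k\,q(u_k-\bar u).$$

Let $\ell_y(v)=\ell(y)+\langle\nabla\ell(y),v-y\rangle$ be the tangent of $\ell$ at $y$. We use three textbook facts.

**Proposition 1.** *For all $v,y\in\mathbb R^d$ and all tuples $\mathbf u$:*

i). $\sum_k\alpha_k\,q(u_k-y)=V(\mathbf u)+q(\bar u-y)$;

ii). $\ell_y(v)\le\ell(v)\le\ell_y(v)+q(v-y)$;

iii). *if $h:\mathbb R^d\to\mathbb R$ is convex and $p$ minimizes $g=h+q(\cdot-y)$, then $g(p)+q(v-p)\le g(v)$.*

For i), expand the square around $\bar u$; the cross terms sum to zero. In ii), the lower bound is convexity, and the upper bound follows by integrating $\nabla\ell$ from $y$ to $v$ and using $L_0\le1/\mu$. For iii), take $0<\theta<1$ in

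$$g(p)\le g\big(p+\theta(v-p)\big)\le(1-\theta)g(p)+\theta g(v)-\theta(1-\theta)q(v-p),$$

subtract $g(p)$, divide by $\theta$, and let $\theta\to0$.

We measure progress by the following function.

**Definition 1** (Split objective). *For a tuple $\mathbf u$, let*

$$\Phi(\mathbf u)=\ell(\bar u)+\sum_k\alpha_kf_k(u_k)+V(\mathbf u). \tag{3}$$

Since $\bar u$, $u_k$ and $u_k-\bar u$ are linear in $\mathbf u$, the function $\Phi$ is convex. On a constant tuple $\mathbf x=(x,\dots,x)$ it takes the value $\Phi(\mathbf x)=F(x)$.

The key step is obtained by averaging iii) over $k$ (proof in Appendix A).

**Proposition 2.** *Let $y\in\mathbb R^d$ and $p_k=\mathsf P^\mu_{f_k}(y-\mu\nabla\ell(y))$ for each $k$. Then every tuple $\mathbf u$ satisfies*

$$\Phi(\mathbf p)+q(\bar u-\bar p)\le\Phi(\mathbf u)+q(\bar u-y). \tag{4}$$

Lipschitz continuity of the $f_k$ is needed only to return from $\Phi$ to $F$ (proof in Appendix B).

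**Proposition 3.** *Every tuple $\mathbf u$ satisfies $F(\bar u)\le\Phi(\mathbf u)+\mu\overline{M^2}/2$.*

A small example shows why we cannot work with $F$ directly.

**Example 1.** *Let $d=1$, $\ell=0$, $f_1(x)=4|x|$, $f_2(x)=-2x$ and $\alpha_1=\alpha_2=1/2$. Then $F(x)=2|x|-x$ is minimized at $0$. A step from $y=0$ gives $\mathbf p=(0,2\mu)$ and $\bar p=\mu$. Thus $F$ rises from $0$ to $\mu$, while $\Phi$ falls from $0$ to $-3\mu/2$.*

## 4 Theoretical Justification

Inequality (4) has the form on which the usual proximal gradient analysis rests, and its distance terms involve only means. We can therefore telescope it in the usual way and apply Proposition 3 at the end (proof in Appendix C).

**Theorem 1.** *Under Assumption 1, let $\mu>0$ satisfy $\mu L_0\le1$. For every $x\in\mathbb R^d$ and every integer $t\ge1$,*

$$F(x_t)-F(x)\le\frac{\mu\overline{M^2}}2+
\begin{cases}\dfrac{2\|x_0-x\|^2}{\mu(t+1)^2}&\text{for Algorithm 1},\\[3mm]
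\dfrac{\|x_0-x\|^2}{2\mu t}&\text{for Algorithm 2}.\end{cases} \tag{5}$$

*In particular, let $\epsilon>0$ and $\mu=\min\{1/L_0,\,2\epsilon/\overline{M^2}\}$. Then $F(x_t)\le F(x)+2\epsilon$ whenever*

$$t\ge\sqrt{\tfrac2{\mu\epsilon}}\,\|x_0-x\|\quad\text{(Algorithm 1)},\qquad t\ge\tfrac1{2\mu\epsilon}\|x_0-x\|^2\quad\text{(Algorithm 2)}.$$

The second assertion is Theorem 1 of [1], with step counts rounded up to positive integers as usual. As there, the guarantee is for the last iterate, the comparison point $x$ is arbitrary, and $F$ need not have a minimizer.

## 5 Discussions

We first compare with the proof in [1], which establishes four properties of the proximal average $\mathsf A^\mu$ before citing the rates of [3].

| Step in [1] | Tools used there | Here |
|---|---|---|
| $\mathsf A^\mu$ exists and is closed convex | Biconjugation, the conjugate of a Moreau envelope, duality of smoothness and strong convexity | $\Phi$ is an explicit sum of convex terms |
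| Its proximal map is $\sum_k\alpha_k\mathsf P^\mu_{f_k}$ | The gradient formula for Moreau envelopes | Replaced by the variance identity in Proposition 2 |
| $\ell+\mathsf A^\mu\le F$ | Concavity of the envelope map, order reversal under conjugation | $\Phi(\mathbf x)=F(x)$ by substitution |
| $F\le\ell+\mathsf A^\mu+\mu\overline{M^2}/2$ | Comparison with envelopes, then a scalar inequality | The same scalar inequality alone |

No work has been moved into the convergence analysis. For $K=1$, Proposition 2 is the basic inequality of Beck and Teboulle [3], and Appendix C is the standard telescoping argument for their rates, which goes back to Nesterov [4]. Both are thus already inside the result that [1] cites, and we write them out for completeness. Passing from $K=1$ to general $K$ costs the variance identity, one use of Jensen's inequality, and the one-line Proposition 3, whose estimate we take from [1, Appendix B].

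The function $\Phi$ has known antecedents. The variational formula of Bauschke, Goebel, Lucet and Wang [2] can be written as

$$\ell(x)+\mathsf A^\mu(x)=\inf\{\Phi(\mathbf u):\bar u=x\},$$

and it suggested Definition 1. One could shorten [1] by starting from this formula, but one would still have to show that the infimum defines a closed convex function and identify its proximal map. Our proof never takes the infimum, because the algorithm supplies all the tuples we need.

The closest algorithmic antecedent comes from federated learning. For $\ell=0$ and equal weights, $\Phi$ is the personalized objective of Hanzely and Richtárik [5]. Building on [6], Hanzely et al. [7] observed that averaging proximal maps is a proximal gradient step on this objective, and accelerated it. Their rates concern the penalized objective with smooth, strongly convex components. Proposition 2 shows that an additional loss evaluated at the mean can be included with no further reduction of the stepsize, as the constants of Theorem 1 require. Quadratic penalties also serve as measures of progress in Tran-Dinh's analysis [8] of a different family of accelerated methods.

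Lastly, Kamilov [9] analyzes Algorithm 2 directly in terms of $F$. That argument assumes a common bound $G$ on the subgradients and on $\nabla\ell$ along the iterates, and incurs an error $8\mu G^2$ in each step. It bounds the limit inferior of the objective values and does not cover acceleration, so it does not give Theorem 1. Other work retains the proximal average and extends it, to adaptive parameters [10] or to compositions with linear operators [11].

## 6 Conclusions

We have proved Yu's guarantees for both averaged proximal algorithms from elementary inequalities. The analysis tracks the tuple of proximal points and charges for its variance. This makes the one-step inequality free of error, so the construction of the proximal average and the duality theory behind it are no longer needed.

## References

[1] Y. Yu. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems 26*, pages 458–466, 2013.

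[2] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: Basic theory. *SIAM Journal on Optimization*, 19(2):766–785, 2008.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[4] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

[5] F. Hanzely and P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.

[6] W. Wang, J. Wang, M. Kolar, and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

[7] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372, 2020.

[8] Q. Tran-Dinh. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367, 2017.

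[9] U. S. Kamilov. Parallel proximal methods for total variation minimization. arXiv:1510.00466, 2015.

[10] L. Shen, W. Liu, J. Huang, Y.-G. Jiang, and S. Ma. Adaptive proximal average approximation for composite convex minimization. In *AAAI Conference on Artificial Intelligence*, 2017.

[11] P. L. Combettes and D. J. Cornejo. Proximal comixture minimization models for image recovery and data analysis. arXiv:2403.09610, 2024.

## A Proof of Proposition 2

*Proof.* Expanding the square in the definition of $p_k$ shows that it minimizes $\ell_y+f_k+q(\cdot-y)$. By iii) of Proposition 1,

$$\ell_y(p_k)+f_k(p_k)+q(p_k-y)+q(u_k-p_k)\le\ell_y(u_k)+f_k(u_k)+q(u_k-y).$$

Average over $k$ with weights $\alpha_k$. Use that $\ell_y$ is affine, apply i) to $\mathbf p$ and to $\mathbf u$, and use Jensen's inequality $\sum_k\alpha_kq(u_k-p_k)\ge q(\bar u-\bar p)$. This gives

$$\begin{aligned}
&\big[\ell_y(\bar p)+q(\bar p-y)\big]+\sum_k\alpha_kf_k(p_k)+V(\mathbf p)+q(\bar u-\bar p)\\
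&\qquad\le\ell_y(\bar u)+\sum_k\alpha_kf_k(u_k)+V(\mathbf u)+q(\bar u-y).
\end{aligned}$$

By ii), the bracket is at least $\ell(\bar p)$, and $\ell_y(\bar u)\le\ell(\bar u)$. This proves (4). $\square$

## B Proof of Proposition 3

*Proof.* With $r_k=\|u_k-\bar u\|$,

$$F(\bar u)-\Phi(\mathbf u)=\sum_k\alpha_k\Big(f_k(\bar u)-f_k(u_k)-\frac{r_k^2}{2\mu}\Big)\le\sum_k\alpha_k\Big(M_kr_k-\frac{r_k^2}{2\mu}\Big)\le\frac{\mu\overline{M^2}}2.\qquad\square$$

## C Proof of Theorem 1

*Proof.* Let $\mathbf p_t=(p_{t,1},\dots,p_{t,K})$ be as in (2), and put $\mathbf p_0=(x_0,\dots,x_0)$, so that $\bar p_t=x_t$ for all $t\ge0$. Let $\mathbf x=(x,\dots,x)$ and $\delta_t=\Phi(\mathbf p_t)-F(x)$, which may have either sign.

*Algorithm 1.* Put $\eta_0=0$. For $t\ge1$, the recursion gives $\eta_t^2-\eta_t=\eta_{t-1}^2$ and $\eta_t\ge(t+1)/2$. Define $w_0=x_0$ and $w_t=\eta_tx_t-(\eta_t-1)x_{t-1}$. The definition of $y_t$, including $y_1=x_0$, can then be written as

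$$w_{t-1}=\eta_ty_t-(\eta_t-1)x_{t-1}.$$

Take $\mathbf u=(1-1/\eta_t)\,\mathbf p_{t-1}+(1/\eta_t)\,\mathbf x$. Then

$$\bar u-x_t=\frac{x-w_t}{\eta_t},\qquad\bar u-y_t=\frac{x-w_{t-1}}{\eta_t},\qquad\Phi(\mathbf u)-F(x)\le\Big(1-\frac1{\eta_t}\Big)\delta_{t-1},$$

the last by convexity of $\Phi$. Apply (4) with $y=y_t$, subtract $F(x)$ and multiply by $\eta_t^2$:

$$\eta_t^2\delta_t+q(x-w_t)\le\eta_{t-1}^2\delta_{t-1}+q(x-w_{t-1}).$$

Hence $\eta_t^2\delta_t\le q(x-x_0)$, and so $\delta_t\le4q(x-x_0)/(t+1)^2$.

*Algorithm 2.* Here $y_t=x_{t-1}$. Taking $\mathbf u=\mathbf p_{t-1}$ and then $\mathbf u=\mathbf x$ in (4) gives

$$\delta_t\le\delta_{t-1},\qquad\delta_t\le q(x-x_{t-1})-q(x-x_t).$$

Hence $t\delta_t\le\sum_{s=1}^t\delta_s\le q(x-x_0)$.

In both cases Proposition 3 gives $F(x_t)-F(x)\le\delta_t+\mu\overline{M^2}/2$, which proves (5). For the stated choices of $\mu$ and $t$, each of the two terms on the right of (5) is at most $\epsilon$. $\square$
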